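# Robust 0-1 Programming on Random Instances: One Polymatroid Cut Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study branch-and-bound for robust 0-1 knapsack problems with $n$ independent random items and a fixed number of constraints. The item data have densities bounded above and below on the unit cube. The capacities are of order $n$, and at least one excludes a constant fraction of the total weight. Each constraint may use any convex uncertainty set that is invariant under permutations and sign changes, has a submodular support function, and has $\ell_1$-radius at most $n/\log^4 n$. We prove that, with high probability, one extended polymatroid inequality added at the root leaves an integrality gap of $O(\log^2 n/n)$ and makes the best-bound tree polynomial in size. We also quantify the cost of omitting the cut. For the Bertsimas–Sim set with integer budget $\Gamma$ in this range, the smallest branch-and-bound tree has $\exp(\Theta(\Gamma^2/n))$ nodes once $\Gamma^2/n$ exceeds a constant multiple of $\log n$. The lower bound allows arbitrary disjunctions, split cuts, and scenario generation in the original variables.

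**Keywords:** robust optimization • submodular function • valid inequalities • branch-and-bound • probabilistic analysis

## 1. Introduction

Robust optimization protects a constraint against every coefficient vector in a chosen uncertainty set. Two standard choices are the ellipsoids of Ben-Tal and Nemirovski (2000) and the budgeted sets of Bertsimas and Sim (2004). Both give compact convex counterparts. With binary variables, however, the continuous relaxations of these counterparts can be weak, and branch-and-bound can be much slower than on the nominal problem. It is therefore natural to ask whether valid inequalities can remove this computational price of robustness.

Several stronger formulations are known. Atamtürk (2006) gave extended formulations for budgeted uncertainty. Atamtürk and Narayanan (2008) used extended polymatroid inequalities for the square-root function that arises from an ellipsoid. Kutschka (2013) showed that the budgeted knapsack function is submodular. Joung and Park (2021) used this fact to describe the convex hull of one budgeted constraint with an unrestricted slack variable. In their experiments, polymatroid cuts generated only at the root greatly reduced many search trees. Joung et al. (2023) compared these relaxations, and Büsing et al. (2023) developed a tailored branch-and-bound algorithm. These studies do not prove that the cuts yield small trees for a constrained problem.

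For nominal problems, such guarantees are available on random instances. Lueker (1982) and Dyer and Frieze (1989) bounded the integrality gap of random knapsack problems by $O(\log^2 n/n)$. Dey et al. (2023a) deduced that branch-and-bound builds a polynomial tree when the number of constraints is fixed. Borst et al. (2023a, b) treated other distributions and improved the success probability, and Dey et al. (2026) studied two-stage stochastic programs. These analyses concern linear constraints in which items contribute additively. In a robust constraint, the contribution of an item depends on the other chosen items. Exponential lower bounds for general branching (Dadush and Tiwari 2020, Dey et al. 2023b) and exponential savings from cuts (Basu et al. 2022) are known for specially constructed instances.

In this paper, we consider a fixed number of robust knapsack constraints under the random model of Section 2.1. Theorem 1 shows that a single polymatroid cut restores both nominal guarantees: a gap of $O(\log^2 n/n)$ and a polynomial tree. It holds for every symmetric submodular uncertainty set of $\ell_1$-radius at most $n/\log^4 n$. This class includes budgeted sets, $\ell_r$-balls, intersections of a ball with a box, and their Minkowski sums. Theorems 2 and 3 concern the formulation without the cut. Table 1 summarizes the results.

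**Table 1.** Tree Sizes with High Probability, for $\ell_1$-Radius at Most $n/\log^4 n$

| Uncertainty set | Smallest tree without the cut, general disjunctions | Best-bound tree with the cut, variable branching |
|---|---|---|
| Integer budget $\Gamma$, with $\Gamma^2/n\ge C\log n$ | $\exp(\Theta(\Gamma^2/n))$ | $n^{O(1)}$ |
| Euclidean ball of radius $\Omega$, with $\Omega\sqrt n\ge C\log n$ | at least $\exp(c\,\Omega\sqrt n)$ | $n^{O(1)}$ |
| Any symmetric submodular set | depends on the set | $n^{O(1)}$ |

Bertsimas and Sim (2004) bound the probability of violating a constraint by $\varepsilon=\exp(-\Gamma^2/2n)$. The first row thus says that, in the stated range, their formulation needs $(1/\varepsilon)^{\Theta(1)}$ nodes. With the cut, the bound is independent of $\varepsilon$.

The proof of Theorem 1 has two main steps. First, symmetry, homogeneity, and submodularity together force items to interact weakly when their deviations are spread over an interval. Second, weak interaction lets us treat the items as independent after conditioning on the Lagrangian solution, at the cost of a factor of two in probability.

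Section 2 presents the model and the facts on submodularity that we use. Section 3 defines the cut and proves Theorem 1. Section 4 analyzes the formulation without the cut. Section 5 discusses the limits of the results.

## 2. Preliminaries

### 2.1. The Random Robust Knapsack Problem

Let $N=\{1,\dots,n\}$ and $K=\{1,\dots,k\}$. Item $i\in N$ has a profit $p_i$, nominal weights $a_i=(a_{ij})_{j\in K}$, and deviations $d_i=(d_{ij})_{j\in K}$. Its weight in row $j$ is $a_{ij}+d_{ij}\zeta_i$, where $\zeta$ ranges over a nonempty compact convex set $Z_j\subseteq\mathbb R^n$. Define

$$G_j(u)=\max_{\zeta\in Z_j}\zeta^Tu,\qquad g_j(x)=G_j(d_{1j}x_1,\dots,d_{nj}x_n),\qquad f_j(x)=\sum_{i\in N}a_{ij}x_i+g_j(x).$$

Write $f=(f_j)_{j\in K}$ and $g=(g_j)_{j\in K}$. The robust problem is

$$z^*=\max\{p^Tx\mid x\in P\cap\{0,1\}^n\},\qquad P=\{x\in[0,1]^n\mid f(x)\le b\}.\tag{1}$$

The continuous relaxation of the usual dualized counterpart projects onto $P$. We identify sets with their incidence vectors and write $p(S)=\sum_{i\in S}p_i$, and similarly for other item data.

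Fix $k$ and constants $\sigma,\beta\in(0,1]$.

**Assumption 1.** The vectors $(p_i,a_i,d_i)\in[0,1]^{2k+1}$ are independent. Each has a density between $\sigma$ and $1/\sigma$ on this cube.

We call $b$ *admissible* if $b_j\ge\beta n$ for all $j$ and $b_j\le\sum_i a_{ij}-\beta n$ for at least one $j$. Our results hold simultaneously for all admissible $b$, so the capacities may depend on the data.

The letters $c$ and $C$ denote positive constants that depend only on $k,\sigma,\beta$ and may change between occurrences. We assume that $n$ is sufficiently large. "With high probability" means with probability at least $1-1/n$.

We use one property of the best-bound rule: it never branches at a node whose bound is below $z^*$.

### 2.2. Submodularity

**Definition 1.** An uncertainty set $Z$ with support function $G$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. It is *submodular* if

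$$G(u\vee u')+G(u\wedge u')\le G(u)+G(u')\qquad\text{for all }u,u'\in\mathbb R^n_+,$$

where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

For symmetric $Z$, the function $G$ is nondecreasing on $\mathbb R^n_+$, and $G(\mathbf 1)=\max_{\zeta\in Z}\|\zeta\|_1$ is the $\ell_1$-radius of $Z$. Submodularity implies that the increment from raising one coordinate is nonincreasing in the other coordinates. Patton et al. (2023) study such functions as *submodular norms*.

**Assumption 2.** The sets $Z_j$ are symmetric and submodular, and they do not depend on the random data. Moreover, $\Gamma:=\max_jG_j(\mathbf 1)\le n/\log^4n$.

Assumptions 1 and 2 are in force in Sections 3 and 4.

**Example 1.** Let $Z=\{\zeta\in[-1,1]^n\mid\sum_i\phi(|\zeta_i|)\le B\}$, where $B>0$ and $\phi$ is continuous, convex, and nondecreasing with $\phi(0)=0$. For $u\ge0$, duality gives

$$G(u)=\min_{\theta\ge0}\Big\{B\theta+\sum_i\max_{0\le t\le1}\big(u_it-\theta\phi(t)\big)\Big\}.$$

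The slope of the $i$th term in $u_i$ is the maximizing $t$, which is nonincreasing in $\theta$. Hence the expression in braces is submodular in $(u,\theta)$. Partial minimization preserves submodularity (Topkis 1978), so $Z$ is submodular.

The choice $\phi(t)=t$, $B=\Gamma$ gives the *budgeted set*. Scaling and Minkowski sums preserve symmetry and submodularity. We therefore also obtain all $\ell_r$-balls and all *ordered sets*. The latter have support function $\sum_l\omega_lu_{(l)}$ on $\mathbb R^n_+$, where $\omega_1\ge\dots\ge\omega_n\ge0$ and $u_{(l)}$ is the $l$th largest entry of $u$.

For a submodular set function $\ell$ with $\ell(\emptyset)=0$, the extended polymatroid is $\Pi_\ell=\{y\mid y(S)\le\ell(S)\text{ for all }S\subseteq N\}$. A *base* is a point of $\Pi_\ell$ with $y(N)=\ell(N)$. We use the following theorem of Fujishige (1980, 2005).

**Proposition 1.** *Let $y$ be the base of minimum Euclidean norm. For every $h\in\mathbb R$, each of the sets $S=\{i\mid y_i<h\}$ and $S=\{i\mid y_i\le h\}$ satisfies $y(S)=\ell(S)$ and minimizes $\ell(S)-h|S|$.*

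## 3. A Single Extended Polymatroid Inequality

### 3.1. The Cut

For $\lambda\in\mathbb R^k_+$, let $L_\lambda(S)=p(S)+\lambda^T(b-f(S))$.

**Algorithm 1** (Construction of the Cut)

1. Find $\lambda^*\ge0$ minimizing $\max_SL_{\lambda^*}(S)$. Round its entries down to multiples of $n^{-2}$ to obtain $\lambda$.
2. Find the minimum-norm base $y$ of $\ell(S)=\lambda^Tf(S)-p(S)$.
3. Return the inequality

$$(p+y)^Tx\le\lambda^Tb.\tag{2}$$

Because $p+y\in\Pi_{\lambda^Tf}$, inequality (2) is an extended polymatroid inequality for the aggregated row $\lambda^Tf(x)\le\lambda^Tb$. Thus it is valid for (1). Since $\Pi_{\lambda^Tf}=\sum_j\lambda_j\Pi_{f_j}$ for $\lambda\ne0$ (Edmonds 1970), it is implied by the polymatroid inequalities of the individual rows.

Algorithm 1 needs polynomially many arithmetic operations and evaluations of $f$. Step 1 is a linear program in fixed dimension whose separation problem is submodular minimization (Norton et al. 1992, Iwata 2002). Step 2 needs $O(n)$ submodular minimizations (Fujishige 1980).

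**Theorem 1.** *Under Assumptions 1 and 2, the following statements hold with high probability for every admissible $b$.*

*(a) The maximum of $p^Tx$ over the points of $P$ satisfying (2) is at most $z^*+C\log^2n/n$.*

*(b) If (2) is added at the root, best-bound branch-and-bound with any variable branching rule solves (1) with at most $n^C$ nodes.*

The proof occupies the rest of this section. Let $\bar S=\{i\mid y_i<0\}$, let $\bar x$ be its incidence vector, and let $\bar z=L_\lambda(\bar S)$. By Proposition 1, $\bar S$ maximizes $L_\lambda$, so $\bar z\ge z^*$. On $[0,1]^n$, inequality (2) reads

$$p^Tx\le\bar z-\sum_i|y_i|\,|x_i-\bar x_i|.\tag{3}$$

We will show that $\bar z-z^*$ is small and that few of the numbers $|y_i|$ are small.

By linear programming duality in Step 1, there is a convex combination $b^*$ of the vectors $f(S)$, taken over maximizers $S$ of $L_{\lambda^*}$, such that

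$$b^*\le b,\qquad b_j^*=b_j\ \text{ whenever }\lambda_j^*>0.\tag{4}$$

Put $\bar\tau=b^*-f(\bar S)$. Then $\bar z=p(\bar S)+\lambda^T\bar\tau$.

### 3.2. Interactions Between Items

The next proposition is deterministic. It bounds the effect of one item on the marginal weight of another.

**Proposition 2.** *Let $G$ be the support function of a symmetric submodular set with $G(\mathbf 1)\le\Gamma$. Suppose that the entries of $u\in[0,1]^{n-2}$ divide $[0,1]$ into intervals of length at most $\eta\le1/2$. Let $d,d'\in[0,1]$, and let $\nu$ be the number of entries of $u$ that are at least $d$. Then*

$$0\le\big[G(u,d,0)-G(u,0,0)\big]-\big[G(u,d,d')-G(u,0,d')\big]\le\Big(4\Big\lceil\log_2\frac1\eta\Big\rceil+2\Big)\frac{\eta\,\Gamma}{1+\nu}.$$

**Proof.** The first inequality is submodularity. For the second, assume $d>0$, and put $w_t(s)=G(u,s,t)-G(u,0,t)$ and $\theta=\Gamma/(1+\nu)$.

For $s<d$, take a nonnegative $\zeta$ attaining $G(u,s,t)$. Its coordinate at $s$ is no larger than its coordinates at the $\nu$ larger entries, because otherwise a transposition would increase the value. That coordinate is therefore at most $\theta$. It is also a subgradient of $w_t$ at $s$. Hence $w_t$ is $\theta$-Lipschitz on $[0,d]$.

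Let $0<t\le1$ and $\mu=1+\eta/t$. List $t$, the entries of $u$ exceeding $t$, and $1$ in increasing order. Each term is at most $\mu$ times its predecessor. Thus a rearrangement of $(u,1)$ is coordinatewise at most $\mu\cdot(u,t)$. Symmetry, submodularity, and homogeneity give, for $s\le d$,

$$w_1(s)\ge G(\mu u,s,\mu t)-G(\mu u,0,\mu t)=\mu\,w_t(s/\mu)\ge w_t(s)-\theta\eta\,\frac st.\tag{5}$$

For a rectangle in $[0,1]^2$, define

$$J([s,s']\times[t,t'])=G(u,s',t)+G(u,s,t')-G(u,s,t)-G(u,s',t').$$

The function $J$ is nonnegative, additive, and invariant under reflection in the diagonal. Inequality (5) says that $J([0,s]\times[t,1])\le\theta\eta s/t$.

The square $[0,s]^2$ is covered by $[0,s/2]^2$, the rectangle $[0,s]\times[s/2,1]$, and the reflection of that rectangle. Consequently,

$$J([0,s]^2)\le J([0,s/2]^2)+4\theta\eta\qquad(0<s\le d).$$

Start at $s=d$ and apply this inequality $\lceil\log_2(1/\eta)\rceil$ times. For the final square we have $s\le\eta$, and $J([0,s]^2)\le w_0(s)\le\theta\eta$. Finally, $J([0,d]\times[d,1])\le\theta\eta$. Adding these bounds gives the asserted bound for $J([0,d]\times[0,1])$, which is at least $J([0,d]\times[0,d'])$. □

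We now identify items that provide the spacing required in Proposition 2. Put $\alpha=\beta/8$ and $c_0=\sigma\beta^2/32$. We call item $i$

- an *anchor* if $p_i\ge1/2$ and $a_i\le\alpha\mathbf 1$;
- *attractive* if $1/4\le p_i<1/2$ and $a_i\le\alpha\mathbf 1$;
- *unattractive* if $p_i<c_0/2$ and $a_i\ge\frac12\mathbf 1$;
- *calm* if $d_i\le\frac12\mathbf 1$.

Let $A$ be the set of anchors. Divide $[0,1]$ into $\lfloor n/(C\log n)\rfloor$ equal bins, with $C$ large. In row $j$, assign item $i$ to the bin containing $d_{ij}$. By Chernoff bounds, the following events hold with probability at least $1-n^{-2}$.

- **(E1)** In every row, every bin has at least $\log n$ anchors and at most $C\log n$ items.
- **(E2)** In every row, every bin has at least $\log n$ attractive items. There are at least $cn$ calm attractive items and at least $cn$ calm unattractive items.
- **(E3)** At most $\beta n/2$ items have $p_i\le\sigma\beta/4$.

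For $S\supseteq A$ and $i\notin A$, define the marginal weight vector

$$v_i(S)=f(S\cup\{i\})-f(S\setminus\{i\}).$$

Let $\mathcal G$ be the set of $\lambda\in n^{-2}\mathbb Z^k_+$ with $c_0\le\|\lambda\|_1\le1/\beta$. Then $|\mathcal G|\le Cn^{2k}$.

**Proposition 3.** *Suppose that (E1) holds.*

*(a) There are numbers $\kappa_i\ge0$, determined by the deviations and $A$, such that for $S,T\supseteq A$ and $i\notin A$,*

$$\mathbf 0\le v_i(S)-a_i\le\frac{C}{\log^3n}\mathbf 1,\qquad\|v_i(S)-v_i(T)\|_\infty\le\kappa_i|S\triangle T|.$$

*Their sum $\kappa$ is at most $C/\log n$, and $\kappa_i\le C/(n\log^2n)$ for calm items.*

*(b) If $\lambda'\ge0$, $\|\lambda'\|_1\le1/\beta$, and $|h|\le1/8$, then every maximizer of $L_{\lambda'}(S)+h|S|$ contains $A$.*

*(c) If (E3) also holds and $b$ is admissible, then $\|\lambda^*\|_1\le1/\beta$ and $\lambda\in\mathcal G$.*

**Proof.** (a) In each row, the deviations of the anchors divide $[0,1]$ into intervals of length at most $\eta=C\log n/n$. Deleting $m$ items from a set $S\supseteq A$ therefore lowers every entry of its sorted deviation vector by at most $m\eta$. By subadditivity,

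$$g_j(S)-g_j(S\setminus Y)\le|Y|\,\eta\Gamma\le C|Y|/\log^3n\qquad(Y\subseteq S).\tag{6}$$

This proves the first bound.

Let $\nu_{ij}$ count the anchors whose deviation in row $j$ is at least $d_{ij}$. Pass from $S$ to $T$ one item at a time. Proposition 2 gives the second bound with

$$\kappa_i=\frac{C\,\Gamma\log^2n}{n}\sum_{j\in K}\frac1{1+\nu_{ij}}.$$

In the sum $\sum_i1/(1+\nu_{ij})$, the top bin contributes at most $C\log n$, and the $l$th bin below it contributes at most $C/l$. Hence $\kappa\le C\Gamma\log^3n/n\le C/\log n$. For a calm item, $\nu_{ij}\ge cn$, which gives the last bound.

(b) Let $Y=A\setminus S$. Submodularity and (6) give $g_j(S\cup Y)-g_j(S)\le g_j(A)-g_j(A\setminus Y)\le C|Y|/\log^3n$. Every anchor has $p_i-\lambda'^Ta_i+h\ge1/4$. Thus adding a nonempty $Y$ strictly improves the objective.

(c) We have $\beta n\|\lambda^*\|_1\le L_{\lambda^*}(\emptyset)\le\max_SL_0(S)\le n$. Next, take a row with $b_j\le\sum_ia_{ij}-\beta n$. By (4), some maximizer $S$ of $L_{\lambda^*}$ has $f_j(S)\le b_j$, so it omits at least $\beta n$ items. From (E3) and $L_{\lambda^*}(S)\ge L_{\lambda^*}(N)$,

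$$\sigma\beta^2n/8\le p(N\setminus S)\le\lambda^{*T}f(N)\le2n\|\lambda^*\|_1.$$

Therefore $\|\lambda^*\|_1\ge2c_0$ and $\|\lambda\|_1\ge c_0$. □

### 3.3. Conditioning on the Lagrangian Solution

Fix $\lambda\in\mathcal G$ independently of the data. Condition on deviations and an anchor set that satisfy (E1). The pairs $(p_i,a_i)$, $i\notin A$, remain independent, with densities between $c$ and $C$ on the non-anchor region. For each $S\supseteq A$, the vectors $v_i(S)-a_i$ are now deterministic.

Define the reduced profit

$$\rho_i(S)=p_i-\lambda^Tv_i(S)\qquad(i\notin A).$$

Let $\mathcal O_S$ be the event that $\rho_i(S)>0$ for all $i\in S\setminus A$ and $\rho_i(S)<0$ for all $i\notin S$. This is the event that $S$ is a strict local maximizer among the supersets of $A$.

The event $\mathcal O_S$ imposes a separate condition on each pair. Each condition has probability at least $c$, because attractive items have $\rho_i(S)>0$ and unattractive items have $\rho_i(S)<0$. In addition, $a_i\in[\alpha/(16k),\alpha]^k$ implies $c\le\lambda^Tv_i(S)\le1/4$. We obtain the following description.

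**(D)** Given $\mathcal O_S$, the pairs $(a_i,|\rho_i(S)|)$ are independent. Each has density at least $c$ on $[\alpha/(16k),\alpha]^k\times[0,c]$, and $|\rho_i(S)|$ has density at most $C$.

The next proposition allows a union bound over all $S$ at almost no cost. The smallness of $\kappa$ plays the role of Dobrushin's uniqueness condition for spin systems.

**Proposition 4.** *Under the preceding conditioning, $\sum_{S\supseteq A}\Pr(\mathcal O_S)\le2$.*

**Proof.** Suppose that $\mathcal O_S$ holds and that a set $T\ne S$ maximizes $L_\lambda$. Then $T\supseteq A$ by Proposition 3(b). Let $D=S\triangle T$ and $m=|D|$. For $i\in D$, optimality of $T$ gives $\rho_i(S)\rho_i(T)\le0$. By Proposition 3(a), $|\rho_i(S)|\le m\kappa_i/\beta$ for every $i\in D$.

By (D), the conditional probability that some nonempty $D$ has this property is at most

$$\sum_{m\ge1}\ \sum_{|D|=m}\ \prod_{i\in D}Cm\kappa_i\le\sum_{m\ge1}\frac{(Cm\kappa)^m}{m!}\le\sum_{m\ge1}(Ce\kappa)^m\le\frac12.$$

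Thus $\Pr(\mathcal O_S)\le2\Pr(S\text{ is the unique maximizer of }L_\lambda)$. The events on the right are disjoint for different $S$. □

We return to the multiplier $\lambda$ and the set $\bar S$ produced by Algorithm 1. Write $v_i=v_i(\bar S)$ and $\rho_i=\rho_i(\bar S)$. For $j\in K$, let $B_j\subseteq\mathbb R^k$ be the box with $j$th side $[\alpha/2,\alpha]$ and all other sides $[\alpha/(16k),\alpha/(8k)]$.

**Proposition 5.** *With probability at least $1-Cn^{-2}$, events (E1)–(E3) hold, and so do the following statements for all admissible $b$, all $j\in K$, and all $h,\delta\in[0,1]$.*

*(a) For $m=0,\dots,n$, at most $C(nh+m\kappa+\log n)$ items $i\notin A$ satisfy $|\rho_i|\le h+m\kappa_i/\beta$.*

*(b) Each of $\bar S\setminus A$ and $N\setminus\bar S$ contains at least $cnh-C\log n$ calm items with $a_i\in B_j$ and $|\rho_i|\le h$.*

*(c) At least $cn\delta h-C\log n$ items of $\bar S\setminus A$ satisfy $d_{ij}>1-\delta$ and $\rho_i\le h$.*

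*(d) There is a set $F\subseteq N\setminus\bar S$ of at most $C\log n$ calm items, each with $|\rho_i|\le C\log n/n$, with the following property. For every $q\in[-1,1]^k$, some $F'\subseteq F$ satisfies $\|v(F')-v(F)/2-q\|_\infty\le1/n$.*

**Proof.** Call $S\supseteq A$ *balanced* if every bin contains at least $\log n$ items of $S\setminus A$, and each of $S\setminus A$ and $N\setminus S$ contains at least $cn$ calm items. This property depends only on $S$, $A$, and the deviations.

Almost surely, no $\rho_i(S)$ vanishes for any $\lambda\in\mathcal G$ and any $S$. On (E1)–(E3), therefore, $\mathcal O_{\bar S}$ holds and $\bar S$ is balanced. By Proposition 4 and a union bound over $\mathcal G$, it suffices to prove the following: for fixed $\lambda$ and fixed balanced $S$, statements (a)–(d), with $S$ in place of $\bar S$, fail with probability at most $n^{-2k-2}$ given $\mathcal O_S$.

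By (D), the counts in (a)–(c) are sums of independent indicators. Their means are, respectively, at most $C(nh+m\kappa)$, at least $cnh$, and at least $cn\delta h-C\log n$. Apply Chernoff bounds for all $m$ and all $h,\delta$ that are multiples of $1/n$. Monotonicity gives the remaining values.

For (d), we use the Fourier method that Borst et al. (2023b) applied to integrality gaps. Let $F$ consist of the calm items outside $S$ with $|\rho_i|\le M\log n/n$, where $M$ is a large constant. Statement (a) bounds $|F|$. Define

$$\varphi(\xi)=\prod_{i\in F}\cos(\xi^Tv_i/2).$$

Let $\mu$ be the probability measure on $\mathbb R^k$ with Fourier transform $\prod_j(1-n|x_j|)^+$. Its density is a product of Fejér kernels and is at least $cn^{-k}$ on $[-1,1]^k$. If $F'$ is a uniformly random subset of $F$ and $X=v(F')-v(F)/2$, then

$$\mathbb E_{F'}\prod_j(1-n|X_j-q_j|)^+=\int\varphi(\xi)\cos(\xi^Tq)\,\mu(d\xi).\tag{7}$$

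Since $v_i\in[0,2]^k$, the integrand is nonnegative for $\|\xi\|_\infty\le1/k$. It is at least $1/4$ for $\|\xi\|_\infty\le1/(kn)$. Thus the region $\|\xi\|_\infty\le1/k$ contributes at least $cn^{-2k}$.

Now fix $\xi$ with $\|\xi\|_\infty>1/k$. The average of $1-|\cos|$ over an interval is bounded away from zero when the length of the interval is. By (D), each calm item outside $S$ therefore satisfies

$$\mathbb E\big[\mathbf 1_{i\in F}\,(1-|\cos(\xi^Tv_i/2)|)\big]\ge cM\log n/n,$$

with $c$ independent of $M$. There are at least $cn$ such items, so independence gives $\mathbb E|\varphi(\xi)|\le n^{-cM}$. For large $M$, Markov's inequality shows that

$$\int_{\|\xi\|_\infty>1/k}|\varphi|\,d\mu\le n^{-2k-1}$$

except with probability $n^{-2k-3}$. On this event, (7) is positive for every $q\in[-1,1]^k$, which proves (d). □

From now on we assume the conclusions of Proposition 5.

### 3.4. The Integrality Gap and the Size of the Tree

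**Proposition 6.** *For every $h\ge0$, at most $C(nh+\log n)$ items have $|y_i|\le h$. Moreover, $\|\bar\tau\|_\infty\le C\log n$.*

**Proof.** Let $T$ maximize $L_{\lambda'}(T)+h|T|$, where $\lambda'\in\{\lambda,\lambda^*\}$ and $|h|\le1/8$. Then $T\supseteq A$. Put $m=|T\triangle\bar S|$. For $i\in T\triangle\bar S$, the product of $\rho_i$ and $p_i-\lambda'^Tv_i(T)+h$ is nonpositive. Hence

$$|\rho_i|\le|h|+2kn^{-2}+m\kappa_i/\beta.$$

Proposition 5(a) gives $m\le C(n|h|+m\kappa+\log n)$. Because $\kappa\to0$,

$$|T\triangle\bar S|\le C(n|h|+\log n).\tag{8}$$

For $0\le h\le1/8$, Proposition 1 allows us to apply (8) to $\{i\mid y_i\le h\}$ and $\{i\mid y_i<-h\}$. This proves the first claim, which is trivial for larger $h$. For the second claim, apply (8) to the maximizers of $L_{\lambda^*}$, and recall that marginal weights are at most $2$. □

The next proposition repairs slack by changing items of small reduced profit, following the strategy of Dyer and Frieze (1989). For $D\subseteq N\setminus A$, write $\Delta(D)=v(D\setminus\bar S)-v(D\cap\bar S)$. Since $p_i=\lambda^Tv_i+\rho_i$,

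$$p(\bar S\triangle D)=p(\bar S)+\lambda^T\Delta(D)-\sum_{i\in D}|\rho_i|.\tag{9}$$

**Proposition 7.** *Let $\log n\le m\le cn$, and let $\tau\in\mathbb R^k$ satisfy $\|\tau\|_\infty\le m$. There is a set $D\subseteq N\setminus A$ of calm items such that*

$$|D|\le Cm,\qquad\sum_{i\in D}|\rho_i|\le Cm^2/n,\qquad\|\Delta(D)-\tau\|_\infty\le1/n.$$

**Proof.** Start with the residual $q=\tau-v(F)/2$, for which $\|q\|_1\le Cm$. While some $|q_j|>1$, choose an unused calm item $i\notin A\cup F$ with $a_i\in B_j$. If $q_j>1$, take it outside $\bar S$ and subtract $v_i$ from $q$. Otherwise, take it in $\bar S$ and add $v_i$ to $q$.

Such an item has $\alpha/2\le v_{ij}\le1$ and $\sum_{l\ne j}v_{il}\le\alpha/4$. Each step therefore lowers $\|q\|_1$ by at least $\alpha/4$, and there are at most $Cm$ steps. Proposition 5(b), with $h$ a sufficiently large multiple of $m/n$, supplies enough items with $|\rho_i|\le h$.

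At termination, $q\in[-1,1]^k$. Let $D$ consist of the chosen items and the set $F'$ from Proposition 5(d). □

We pass from reduced profits to tree size by the counting argument of Dey et al. (2023a) and Borst et al. (2023a).

**Proposition 8.** *Suppose that $\bar z-z^*\le C\log^2n/n$. Let $x'\in\{0,1\}^n$, and let $\gamma\in\mathbb R^n_+$ have at most $C(nh+\log n)$ entries in $[0,h]$ for every $h\ge0$. Suppose that a relaxation satisfies*

$$p^Tx\le\bar z-\sum_i\gamma_i|x_i-x_i'|.$$

*Then every tree that branches on unfixed variables, and only at nodes with bound at least $z^*$, has $n^{O(1)}$ nodes.*

**Proof.** At a branching node, let $D$ be the set of variables fixed opposite to $x'$. Then $\gamma(D)\le\bar z-z^*$. The point obtained from $x'$ by changing $D$ satisfies the fixings of this node. Hence all branching nodes with the same $D$ lie on one path, and there are at most $n$ of them.

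With $t=n/\log n$, the number of possible sets $D$ is at most

$$e^{t(\bar z-z^*)}\prod_i(1+e^{-t\gamma_i})\le\exp\Big(C\log n+\int_0^\infty te^{-th}\,C(nh+\log n)\,dh\Big)=n^{O(1)}.\qquad\square$$

**Proof of Theorem 1.** Apply Proposition 7 with $\tau=\bar\tau-(\log n/n)\mathbf 1$ and $m=C\log n$. Let $T=\bar S\triangle D$. Change the items of $D$ one at a time. By Proposition 3(a),

$$\|f(T)-f(\bar S)-\Delta(D)\|_\infty\le|D|\sum_{i\in D}\kappa_i\le C/n.$$

Thus $f(T)\le f(\bar S)+\bar\tau=b^*\le b$, and $T$ is feasible. By (9),

$$z^*\ge p(T)\ge p(\bar S)+\lambda^T\bar\tau-C\log^2n/n=\bar z-C\log^2n/n.\tag{10}$$

Together with (3), this proves (a). Part (b) follows from (3) and Propositions 6 and 8, with $\gamma_i=|y_i|$. □

The proof uses only (3) and the fixings at each node. Theorem 1 therefore remains true if further valid inequalities are added anywhere in the tree.

## 4. Results Without the Cut

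In this section, all rows use the same uncertainty set $Z$. Budgets are positive integers.

### 4.1. Lower Bounds for General Branching, Split Cuts, and Scenario Generation

**Definition 2.** A *certificate* for the bound $z$ is a family of convex sets that covers $\{0,1\}^n$ and has no member containing a point $x\in P$ with $p^Tx>z$.

Each of the following methods produces a certificate when it proves the bound $z$.

- *Branching on arbitrary disjunctions in $x$.* The regions defined by the branching constraints at the leaves form a certificate. This includes branch-and-bound on the dualized counterpart.
- *Branching with split cuts in $x$.* Let $R$ be the region defined by the branching constraints and earlier cuts. Suppose that $\pi^Tx\le\pi_0$ is valid on both sides $W_1,W_2$ of a split of $P\cap R$. The two sets $R\cap W_l\cap\{\pi^Tx>\pi_0\}$ miss $P$ and cover the binary points removed by the cut. Thus we need one member per leaf and two per cut.
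- *Scenario generation*, as in Fischetti and Monaci (2012). Suppose that $m$ inequalities valid for $P$ restrict the binary optimum to at most $z$. Their complementary open half-spaces, together with $\{p^Tx\le z\}$, form a certificate with $m+1$ members.

**Theorem 2.** *Under Assumptions 1 and 2, define $\Lambda$ in either of the following cases.*

*(a) $Z$ is an ordered set with $\omega_1\le1$, and $\Lambda=(\omega_\nu-\omega_{2\nu})\nu^2/n$ for a positive integer $\nu\le cn$. For the budgeted set, we take $\nu=\Gamma$, so that $\Lambda=\Gamma^2/n$.*

*(b) $Z$ is the Euclidean ball of radius $\Omega$, and $\Lambda=\Omega\sqrt n$.*

*If $\Lambda\ge C\log n$, then with high probability, for every admissible $b$, every certificate for $z^*$ has at least $e^{c\Lambda}$ members. For the budgeted set, this also holds for the weaker bound $z^*+c\Lambda$.*

**Proof.** We construct many infeasible binary points whose averages are feasible for $P$ and have value above $z^*$. This is a variant of the midpoint arguments of Kaibel and Weltge (2015) and Dey et al. (2023b). Midpoints do not suffice for our construction, because the relevant fractional coordinates can be close to one.

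*Step 1: Curvature in one row.* Choose $j$ with $\lambda_j\ge c_1:=c_0/k$. For $i\in\bar S\setminus A$, let $\psi_i(s)$ be the value of $G_j$ at the row-$j$ deviation vector of $\bar S$, with its $i$th entry replaced by $s$. We claim that there are $\delta\in(0,1/4]$ and $\omega\in(0,1]$ with $n\omega\delta^2\ge c\Lambda$ such that the slope of every $\psi_i$ increases by at least $\omega$ over $[1/4,1-2\delta]$.

In case (a), take $\omega=\omega_\nu-\omega_{2\nu}$ and $\delta=c\nu/n$. By (E1), fewer than $\nu$ items have $d_{ij}\ge1-2\delta$, and at least $2\nu$ anchors have $d_{ij}>1/4$. The slope thus rises from at most $\omega_{2\nu}$ to at least $\omega_\nu$.

In case (b), $\psi_i(s)=\Omega\sqrt{R+s^2}$ with $1\le R\le n$. Hence $\psi_i''\ge\Omega/(3\sqrt n)$ on $[0,1]$. Take $\delta=1/4$ and $\omega=\Omega/(12\sqrt n)$.

Suppose that $d=d_{ij}>1-\delta$ and $0\le\chi\le\delta$. Viewing $\psi_i''$ as a measure, we have

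$$(1-\chi)\psi_i(d)+\chi\psi_i(0)-\psi_i((1-\chi)d)=\int_0^d\min\{\chi s,(1-\chi)(d-s)\}\,\psi_i''(ds)\ge\frac{\omega\chi}4.$$

Consequently, with $e_i$ denoting a unit vector,

$$f_j(\bar x-\chi e_i)\le f_j(\bar x)-\chi\,(v_{ij}+\omega/4).\tag{11}$$

*Step 2: Binary points of high value.* Let $c_2$ be a small constant. By Proposition 5(c), there is a set $H\subseteq\bar S\setminus A$ of $\lfloor c_2n\omega\delta\rfloor$ items with $d_{ij}>1-\delta$ and $\rho_i\le c_1\omega/64$. Put $t=\lfloor\delta|H|/64\rfloor$. We choose $c_2$ first and then the constant in the hypothesis on $\Lambda$, so that

$$\log n\le t\le c_2n\omega,\qquad t\ge c\Lambda.$$

For every $t$-element set $Y\subseteq H$, apply Proposition 7 with $m=Ct$ and

$$\tau_Y=\bar\tau+v(Y)+\frac{\omega t}{16}e_j-\frac{\omega t}{\log n}\mathbf 1.$$

The resulting set $D_Y$ consists of calm items and is therefore disjoint from $H$. Let $T_Y=(\bar S\setminus Y)\triangle D_Y$. By (9),

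$$p(T_Y)\ge\bar z+\frac{c_1\omega t}{16}-\frac{c_1\omega t}{64}-\frac{C\omega t}{\log n}-\frac{Ct^2}n>z^*+\frac{c_1\omega t}{32}.\tag{12}$$

Here $C$ does not depend on $c_2$, and the last inequality holds when $c_2$ is small.

*Step 3: Averages.* Let $\mathcal F$ be a nonempty family of sets $Y$. Let $x$ be the average of the incidence vectors of $T_Y$ over $Y\in\mathcal F$. Put $\chi_i=1-x_i$ for $i\in H$, so that $\sum_{i\in H}\chi_i=t$. We claim that

$$\sum_{i\in H:\ \chi_i\le\delta}\chi_i\ge t/4\quad\Longrightarrow\quad x\in P.\tag{13}$$

Let $x^0$ and $x^Y$ agree with $x$ on $H$. Outside $H$, let them agree with $\bar S$ and $T_Y$, respectively. Pass from $x^0$ to $x^Y$ by changing the items of $D_Y$ one at a time. By submodularity, each marginal weight lies between those obtained by setting all of $H$ to one and all of $H$ to zero. By Proposition 3(a), it differs from $v_i$ by at most $(|D_Y|+|H|)\kappa_i$ in every row.

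Since $|D_Y|\le Ct$ and $t\le|H|\le n\omega$, the total error is at most $C\omega t/\log^2n$. Also $1/n\le\omega t/\log^2n$. The last term of $\tau_Y$ absorbs both errors, so

$$f(x^Y)\le f(x^0)+\bar\tau+v(Y)+\frac{\omega t}{16}e_j.$$

The point $x$ is the average of the points $x^Y$. Convexity gives

$$f(x)\le f(x^0)+\bar\tau+\sum_{i\in H}\chi_iv_i+\frac{\omega t}{16}e_j.$$

On the other hand, submodularity, convexity, and (11) give

$$f(x^0)\le f(\bar x)+\sum_{i\in H}\big[f(\bar x-\chi_ie_i)-f(\bar x)\big]\le f(\bar x)-\sum_{i\in H}\chi_iv_i-\frac\omega4\Big(\sum_{\chi_i\le\delta}\chi_i\Big)e_j.$$

Combining these inequalities with $f(\bar x)+\bar\tau\le b$ proves (13).

*Step 4: Counting.* Let $W$ be a member of a certificate for $z^*+c_1\omega t/32$. Let $\mathcal F=\{Y\mid T_Y\in W\}$, and suppose that $\mathcal F\ne\emptyset$. Its average $x$ belongs to $W$, so (12) implies $x\notin P$.

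Let $H'=\{i\in H\mid\chi_i>\delta\}$. Then $|H'|\le t/\delta\le|H|/64$. By (13), the average of $|Y\setminus H'|$ over $\mathcal F$ is below $t/4$. Hence at least half of the sets in $\mathcal F$ satisfy $|Y\cap H'|\ge t/2$.

A uniformly random $t$-element subset of $H$ has this property with probability at most $2^t64^{-t/2}=4^{-t}$. Thus $W$ contains at most a fraction $2\cdot4^{-t}$ of the points $T_Y$. The certificate has at least $4^t/2\ge e^{c\Lambda}$ members. For the budgeted set, $\omega=1$, which gives the last assertion. □

### 4.2. A Matching Upper Bound for Budgeted Uncertainty

**Theorem 3.** *Under Assumptions 1 and 2, let $Z$ be the budgeted set. With high probability, for every admissible $b$, the integrality gap of $P$ is at most $C(\Gamma+\log n)^2/n$, and some branch-and-bound tree for $P$ with split disjunctions proves the bound $z^*$ with at most $n^Ce^{C\Gamma^2/n}$ nodes.*

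**Proof.** Put $\Gamma'=\Gamma+\log n$, $M=\Gamma^2/n+\log n$, and $Q=\lceil8/\beta\rceil$. By (E1), we can choose $\delta=C\Gamma'/n$ so that every row has at least $Q\Gamma'$ anchors with $d_{ij}\ge1-\delta$. Define

$$E=\{i\mid\max_jd_{ij}\ge1-\delta\},\qquad r_i=p_i-\lambda^Ta_i,\qquad\hat S=\{i\mid r_i>0\}.$$

Let $\hat x$ be the incidence vector of $\hat S$. We have $|r_i|\le1/\beta$ for all items and $r_i\ge3/8$ for anchors. Chernoff bounds and a union bound over $\mathcal G$ show that, except with probability $n^{-2}$, for all $h\ge0$,

$$\#\{i\in N\mid|r_i|\le h\}\le C(nh+\log n),\qquad\#\{i\in E\mid|r_i|\le h\}\le C(\Gamma'h+\log n).\tag{14}$$

*Step 1: A bound at a node.* Let $h_0=4\delta/\beta$. Suppose that $U\subseteq E$ and that $x\in P$ agrees with $\hat x$ on $E\setminus U$. We claim that

$$p^Tx\le\bar z+\frac{h_0}4|U|-\frac12\sum_i|r_i|\,|x_i-\hat x_i|.\tag{15}$$

We first show that, for every $j$,

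$$g_j(x)\ge g_j(\hat S)-\delta|U|-\frac1Q\sum_{i\in A}(1-x_i).\tag{16}$$

If $|U|\ge\Gamma$, take $Q\Gamma$ anchors with $d_{ij}\ge1-\delta$ and average over their $\Gamma$-element subsets. This gives $g_j(x)\ge\Gamma(1-\delta)-Q^{-1}\sum_{i\in A}(1-x_i)$. Inequality (16) follows because $g_j(\hat S)\le\Gamma$.

If $|U|<\Gamma$, take the $\Gamma$ items of $\hat S$ with the largest deviations in row $j$. They lie in $E$. Replace those in $U$ by unused anchors outside $U$ with $d_{ij}\ge1-\delta$. Each replacement loses at most $\delta$, and all resulting items have $x_i=1$. This again proves (16).

Now substitute (16) in $p^Tx\le\lambda^Tb+r^Tx-\lambda^Tg(x)$. Since $L_\lambda(\hat S)\le\bar z$ and $1/(\beta Q)\le r_i/2$ for anchors, we obtain (15). Taking $U=E$ and using (10) and $|E|\le C\Gamma'$ proves the gap bound.

*Step 2: Branching on blocks.* Partition $E$ into the levels

$$E_{-1}=\{i\in E\mid|r_i|\le h_0\},\qquad E_l=\{i\in E\mid2^lh_0<|r_i|\le2^{l+1}h_0\}\quad(l\ge0).$$

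There are $O(\log n)$ nonempty levels. By (14), the levels up to $l$ contain at most $C2^lM$ items. For $l\ge0$, divide $E_l$ into at most $CM$ blocks, each of size at most $2^l$.

Process the levels from the highest down to level $0$. For each block $B$, branch on

$$\sum_{i\in B}|x_i-\hat x_i|\le0\qquad\text{or}\qquad\sum_{i\in B}|x_i-\hat x_i|\ge1.$$

The sum is an integral affine function on the cube, so this is a split disjunction. Call the block *marked* in the second branch. After each level, discard the nodes with bound below $z^*$.

Consider a node that survives level $l$ and has $m_s$ marked blocks at level $s\ge l$. Apply (15), with $U$ equal to the union of the marked blocks and the lower levels. A marked block at level $s$ contributes at most $-2^sh_0/4$. The lower levels contribute at most $C2^lMh_0$, and $\bar z-z^*\le CMh_0$ by (10). Hence

$$\sum_{s\ge l}2^{s-l}m_s\le CM.\tag{17}$$

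The number of markings that satisfy (17) is at most

$$e^{CM}\prod_{s\ge l}\big(1+e^{-2^{s-l}}\big)^{CM}=e^{O(M)}.$$

Processing one level multiplies the number of nodes by at most $2^{CM}$. This phase therefore creates $e^{O(M)}$ nodes.

*Step 3: The remaining variables.* After level $0$, inequality (17) shows that at most $CM$ variables of $E$ are unfixed at a surviving node. Branch on all of them.

Consider a resulting node with bound at least $z^*$. By (15) with $U=E$, at most $C(\delta\Gamma'+\log^2n/n)\le\Gamma'$ anchors are fixed to zero. Thus every row has at least $\Gamma$ items fixed to one with $d_{ij}\ge1-\delta$.

Let $x'$ agree with the fixings on $E$ and with $\hat x$ elsewhere. Every $x\in P$ at this node satisfies $g(x)\ge g(x')$. Therefore,

$$p^Tx\le L_\lambda(x')-\sum_i|r_i|\,|x_i-x_i'|\le\bar z-\sum_i|r_i|\,|x_i-x_i'|.$$

By (14) and Proposition 8, variable branching finishes this node with $n^{O(1)}$ further nodes. The whole tree has $e^{O(M)}$ nodes. □

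For $\Gamma^2/n\ge C\log n$, Theorems 2 and 3 show that the gap of the Bertsimas–Sim relaxation is $\Theta(\Gamma^2/n)$ and that its smallest tree has $\exp(\Theta(\Gamma^2/n))$ nodes. Within Assumption 2, polynomial trees for $P$ thus exist with high probability exactly when $\Gamma=O(\sqrt{n\log n})$. With inequality (2), they exist throughout the range.

## 5. Conclusion

In our random model, one extended polymatroid inequality gives robust knapsack problems the gap and tree guarantees known for nominal ones. The argument needs no formula for the uncertainty set. It uses only convexity, symmetry, submodularity, and the bound on the $\ell_1$-radius. For budgeted uncertainty, we also determined the order of the exponent of the smallest tree without the cut, whenever that tree is superpolynomial.

The results are asymptotic, and the polynomial degree depends on $k$, $\sigma$, and $\beta$. They do not explain the running times reported by Joung and Park (2021), whose instances have small budgets and do not satisfy Assumption 1. The lower bounds concern the relaxation $P$. They do not apply to cuts involving auxiliary dual variables, such as those of Atamtürk (2006), or to the decomposition of Bertsimas and Sim (2003). We leave open the case of radii above $n/\log^4n$ and the case of symmetric sets that are not submodular.
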